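# Meta Optimization by Symmetry, with an Application to Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta algorithms mix the iterates of several optimization methods and compete with the best fixed mixture. Das and Banerjee gave regret bounds of order $\sqrt{T\log k}$ for gradient updates and $k\log T$ for Newton updates, with $k$ methods and $T$ rounds. We derive both from the inequality $\cosh y\le e^{y^2/2}$. For Newton updates, the proof follows the value of a Gaussian density at a single point. It needs no elliptical potential lemma, determinants, eigenvalues or relative entropy, and it evaluates no Gaussian integral. The printed Newton theorem has errors in its constants and in its projection, as we show by counterexample. We prove a corrected bound for all parameter values, which implies the printed one wherever the original derivation is valid. We also recover both portfolio selection bounds with their printed constants.

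## 1. INTRODUCTION

When several iterative methods are available for one learning problem, one can run them all and learn how to mix their iterates. Das and Banerjee [3] studied two rules for doing so. Online Gradient Update (OGU) is based on Hedge [5], and Online Newton Update (ONU) is based on Online Newton Step [8]. Their analysis quotes the Hedge bound for the first rule and three results from [8] for the second. In this paper we ask how little is needed to prove both guarantees from scratch.

The logarithmic bound for ONU is the harder one. Its standard proof [8, 7] has five ingredients:

1. a quadratic lower bound on the loss;
2. the fact that projection reduces distances;
3. a telescoping sum of distances, which leaves a remainder $\sum_t\nabla_t^\top A_t^{-1}\nabla_t$;
4. a matrix inequality that bounds this remainder by a second telescoping sum, of log-determinants;
5. an eigenvalue estimate for the last determinant.

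Steps 4 and 5 form the elliptical potential lemma. Log-determinants also underlie other treatments [11, 6], including a recent one [1]. The alternative proof of the lemma in [2] uses the inequalities of Weyl and von Neumann.

We keep steps 1 and 2 and replace the other three by one potential with no remainder: a Gaussian density centered at the current iterate, evaluated at the comparator. A reflection shows that its logarithm grows at least in proportion to the regret. A dilation bounds how large it can become.

The closest earlier work is that of van Erven and Koolen [14], continued in [10, 13]. The view of the Newton update as exponential weights with a Gaussian prior is theirs, and the inequality $m_t\le1$ in our Lemma 3 is the centered case of their Gaussian exp-concavity inequality [14, Lemma 10]. These analyses use relative entropy projections and a randomized comparator, and they lead back to a log-determinant [14] or to the remainder in step 3 [13]. Our contribution is to see that the centered case is a consequence of symmetry, and that comparing densities at one point then suffices. The resulting bound is the known one for Online Newton Step.

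The same symmetry lemma gives the bound for OGU. That argument is classical, and our claim of simplification concerns ONU.

Section 2 contains the complete proofs of both bounds. Section 3 applies them to portfolios, Section 4 shows why the printed Newton theorem must be corrected, and Section 5 concludes.

## 2. ONLINE META OPTIMIZATION

Let $P\subseteq\mathbb R^d$ be convex and let $\Delta_k$ be the probability simplex in $\mathbb R^k$. In round $t$, the base algorithms supply points $x_{t,1},\dots,x_{t,k}\in P$, which form the columns of $X_t$. The meta algorithm chooses $w_t\in\Delta_k$ and pays $f_t(w_t)$, where $f_t(w)=\phi_t(X_tw)$ and $\phi_t$ is convex and differentiable on $P$. Its regret is

$$R_T=\max_{u\in\Delta_k}\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).$$

We take $k\ge2$, since the regret is zero for $k=1$. As in [3], assume $\|x_{t,h}\|_1\le c$ and $\|\nabla\phi_t\|_\infty\le g_\infty$ on $P$. Put $G=cg_\infty$. The gradient $\nabla_t=\nabla f_t(w_t)$ has entries $x_{t,h}^\top\nabla\phi_t(X_tw_t)$, so

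$$\|\nabla_t\|_\infty\le G.\tag{1}$$

Both proofs use the following fact, familiar from the theory of self-normalized sums [4].

**Lemma 1** *If $Y$ and $-Y$ have the same distribution, then $\mathbb E\,e^{Y-Y^2/2}\le1$.*

PROOF. By symmetry, the expectation equals $\mathbb E[e^{-Y^2/2}\cosh Y]$. Comparing power series gives $\cosh y\le e^{y^2/2}$, since $(2n)!\ge2^nn!$. □

### 2.1 Online Gradient Updates

> **Algorithm 1** OGU [3]
>
> Start from the uniform $w_1$. In round $t$:
> 1. Play $X_tw_t$ and set $\ell_t(h)=\frac12\big(1+\nabla_t(h)/G\big)\in[0,1]$.
> 2. Choose $w_{t+1}\in\Delta_k$ with $w_{t+1,h}\propto w_{t,h}\,e^{-\eta\ell_t(h)}$.

The proof below combines the Hedge potential [5] with the usual symmetrization argument for bounded variables [15, Chapter 2].

**Theorem 1** *With $\eta=\log\big(1+\sqrt{2\log k/T}\big)$, Algorithm 1 satisfies*

$$R_T\le2cg_\infty\big(\sqrt{2T\log k}+\log k\big).\tag{2}$$

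PROOF. Write the update as $w_{t+1,h}=w_{t,h}\,e^{\eta(w_t^\top\ell_t-\ell_t(h))}/m_t$, where $m_t$ normalizes. Draw $H,H'$ independently from $w_t$. Then $Y=\eta(\ell_t(H')-\ell_t(H))$ is symmetric and $|Y|\le\eta$. Jensen's inequality in $H'$ and Lemma 1 give $m_t\le\mathbb Ee^Y\le e^{\eta^2/2}$. Since $w_{T+1,h}/w_{1,h}\le k$, for every $h$ we obtain

$$\sum_{t=1}^T\big(w_t^\top\ell_t-\ell_t(h)\big)\le\frac{\log k}\eta+\frac{\eta T}2\le\sqrt{2T\log k}+\log k.$$

The last step uses $s/(1+s)\le\eta\le s$ for $s=\sqrt{2\log k/T}$. Now average over $h$ with weights $u_h$, and use convexity in the form $f_t(w_t)-f_t(u)\le\nabla_t^\top(w_t-u)=2G\,\ell_t^\top(w_t-u)$. □

### 2.2 Online Newton Updates

Assume now that each $\phi_t$ is $\alpha$-exp-concave for some $\alpha>0$, meaning that $e^{-\alpha\phi_t}$ is concave on $P$.

> **Algorithm 2** ONU [3]
>
> Start from any $w_1\in\Delta_k$, with $\beta=\min\{\frac1{8G},\alpha\}$ and $A_0=\epsilon I$. In round $t$:
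> 1. Play $X_tw_t$ and set $A_t=A_{t-1}+\nabla_t\nabla_t^\top$.
> 2. Set $\tilde w_{t+1}=w_t-\frac2\beta A_t^{-1}\nabla_t$.
> 3. Let $w_{t+1}$ minimize $(w-\tilde w_{t+1})^\top A_t(w-\tilde w_{t+1})$ over $\Delta_k$.

We allow any $\epsilon>0$; the choice in [3] is $\epsilon=k/(\beta^2c^2)$. Line 3 is the projection induced by $A_t$, as described in the text of [3] and used in [8]. Equation (10) of [3] misprints its matrix as $A_t^{-1}$ (see Section 4).

Define the following on all of $\mathbb R^k$:

$$y_t(u)=\frac\beta2\nabla_t^\top(w_t-u),\qquad q_t(z)=\frac{\beta^2}8z^\top A_tz,$$

$$Z_t=\int_{\mathbb R^k}e^{-q_t(z)}dz,\qquad p_t(u)=\frac{e^{-q_{t-1}(u-w_t)}}{Z_{t-1}}.$$

Thus $p_t$ is a probability density centered at $w_t$. We abbreviate $y_t(u)$ to $y_t$. The first step is the quadratic bound of [8].

**Lemma 2** *For $u\in\Delta_k$, we have $\frac\beta2\big(f_t(w_t)-f_t(u)\big)\le y_t-\frac12y_t^2$.*

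PROOF. The function $e^{-\beta f_t}$ is concave, because it is the concave function $w\mapsto e^{-\alpha\phi_t(X_tw)}$ raised to the power $\beta/\alpha\le1$. It lies below its tangent at $w_t$, so

$$e^{\beta(f_t(w_t)-f_t(u))}\le1+2y_t.$$

In particular $2y_t>-1$, and (1) gives $2y_t\le2\beta G<1$. Take logarithms, and note that for $-1<z\le1$,

$$z-\log(1+z)=\int_0^z\frac{s\,ds}{1+s}\ge\frac{z^2}4.\qquad\square$$

The next lemma is the heart of the proof.

**Lemma 3** *For $u\in\Delta_k$, we have $p_t(u)\,e^{y_t-y_t^2/2}\le p_{t+1}(u)$.*

PROOF. By lines 1 and 2 of the algorithm, as functions of $u\in\mathbb R^k$,

$$q_{t-1}(u-w_t)+\tfrac12y_t^2-y_t=q_t(u-w_t)-y_t=q_t(u-\tilde w_{t+1})+\text{constant}.$$

Hence, for some constant $m_t$,

$$p_t(u)\,e^{y_t-y_t^2/2}=m_t\,\frac{e^{-q_t(u-\tilde w_{t+1})}}{Z_t}.\tag{3}$$

Integrate over $\mathbb R^k$. The right side gives $m_t$. The reflection $u\mapsto2w_t-u$ preserves $p_t$ and changes the sign of $y_t$, so by Lemma 1 the left side gives at most $1$. Thus $m_t\le1$.

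For $u\in\Delta_k$, optimality in line 3 gives $(u-w_{t+1})^\top A_t(w_{t+1}-\tilde w_{t+1})\ge0$, and so $q_t(u-\tilde w_{t+1})\ge q_t(u-w_{t+1})$. The right side of (3) is therefore at most $p_{t+1}(u)$. □

**Theorem 2** *Let $L=1+\frac1{k\epsilon}\sum_{t=1}^T\|\nabla_t\|_2^2$. For all $c,g_\infty,\alpha,\epsilon>0$ and $T\ge1$, Algorithm 2 satisfies*

$$R_T\le\frac{\beta\epsilon}2+\frac k\beta\log L.\tag{4}$$

*For $\epsilon=k/(\beta^2c^2)$, it follows that*

$$R_T\le k\Big(8cg_\infty+\frac1\alpha\Big)\left[\frac1{2c^2}+\log\Big(1+\frac{c^2T}{64k}\Big)\right].\tag{5}$$

*If also $c^2\ge\frac12$, then for every $0<a\le32k/c^2$ and $T\ge2a$,*

$$R_T\le k\Big(8cg_\infty+\frac1\alpha\Big)\log\frac{eT}a.\tag{6}$$

PROOF. By the choice of $L$, the quadratic form $Lq_0-q_T$ has trace zero. Its integral against the radial weight $e^{-Lq_0}$ therefore vanishes: the terms $z_iz_j$ with $i\ne j$ integrate to zero, and all the $z_i^2$ have the same integral. Using $e^x\ge1+x$ and then rescaling by $\sqrt L$, we get

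$$Z_T\ge\int e^{-Lq_0}(1+Lq_0-q_T)=\int e^{-Lq_0}=L^{-k/2}Z_0.$$

Fix $u\in\Delta_k$. We have $p_{T+1}(u)\le1/Z_T\le L^{k/2}/Z_0$. Since $\|u-w_1\|_2^2\le2$, we also have $p_1(u)\ge e^{-\beta^2\epsilon/4}/Z_0$. Lemma 3 now gives

$$\sum_{t=1}^T\Big(y_t-\frac{y_t^2}2\Big)\le\log\frac{p_{T+1}(u)}{p_1(u)}\le\frac{\beta^2\epsilon}4+\frac k2\log L,\tag{7}$$

and Lemma 2 turns this into (4).

For (5), use $1/\beta\le8G+1/\alpha$ and $L\le1+TG^2/\epsilon\le1+c^2T/(64k)$. For (6), use $1/(2c^2)\le1$ and $1+c^2T/(64k)\le1+T/(2a)\le T/a$. □

**Relation to the printed statement:** Theorem 2 of [3] asserts (6) with $a=32g_\infty/c^2$ and no condition on $c$ or $g_\infty$. Its derivation uses $\|w_1-w\|_2^2\le4c^2$, which holds throughout the simplex only if $c^2\ge\frac12$. It also bounds $c^2T/64$ by $T/(2a)$, which requires $g_\infty\le1$. Our theorem gives the printed inequality on the larger range $c^2\ge\frac12$, $g_\infty\le k$, and (5) covers all parameter values. Section 4 shows that neither condition can simply be dropped.

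## 3. META OPTIMIZATION FOR PORTFOLIO SELECTION

Let $P=\Delta_n$ be the set of portfolios over $n$ stocks. Let $\phi_t(x)=-\log(r_t^\top x)$, where the price relatives satisfy $0<r_{\min}\le r_t(i)\le r_{\max}$. Then $R_T$ is the shortfall in log-wealth against the best fixed mixture of the base portfolios.

Put $\bar u=r_{\max}/r_{\min}$. We may take $c=1$ and $g_\infty=\bar u$, and also $\alpha=1$ because $e^{-\phi_t}$ is linear. Moreover,

$$\rho_{t,h}:=-\nabla_t(h)=\frac{r_t^\top x_{t,h}}{r_t^\top X_tw_t}\in(0,\bar u],\qquad\nabla_t^\top w_t=-1.\tag{8}$$

**Gradient Updates:** Here we use $\ell_t=\nabla_t/\bar u$, the first expression in equation (16) of [3].

**Corollary 1** *With these losses and $\eta$ as in Theorem 1, Algorithm 1 satisfies $R_T\le\bar u\big(\sqrt{2T\log k}+\log k\big)$.*

PROOF. By (8), the entries of $\ell_t$ differ by at most $1$. The proof of Theorem 1 therefore applies with $\bar u$ in place of $2G$. □

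**Newton Updates:** Corollary 2 of [3] is deduced from the faulty value of $a$. It is nevertheless true under the condition $T\ge2a=64\bar u$ that it inherits. To see this, we use (7) to bound $L$ in terms of itself, in the spirit of the small-loss analysis of [12].

**Corollary 2** *With $\epsilon=k/\beta^2$ and $T\ge64\bar u$, Algorithm 2 satisfies*

$$R_T\le8k\bar u\log\frac T{12\bar u}.$$

PROOF. Here $\beta=1/(8\bar u)$, so $\beta\rho_{t,h}\ge8\beta^2\rho_{t,h}^2$. At the $h$-th vertex of $\Delta_k$, (8) gives $2y_t=\beta(\rho_{t,h}-1)$. Hence

$$2y_t-y_t^2\ge8\beta^2\rho_{t,h}^2-\beta-\tfrac14\beta^2(\rho_{t,h}^2+1)\ge7\beta^2\rho_{t,h}^2-2\beta.$$

Sum over $t$, average over $h$, and apply (7) to get

$$7k(L-1)-2\beta T\le k\big(\tfrac12+\log L\big)\le k\big(L-\tfrac12\big).$$

Since $k\ge2$ and $\beta T\ge8$, this gives $6L\le\frac{13}2+\beta T\le2\beta T$, that is, $L\le T/(24\bar u)$. Finally, (4) gives $R_T\le8k\bar u\log(\sqrt e\,L)\le8k\bar u\log(2L)$. □

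## 4. COUNTEREXAMPLES

The examples in this section justify the corrections made in Section 2.2. None of the proofs above depends on them. All have $k=2$, uniform $w_1$, and $\epsilon=k/(\beta^2c^2)$.

### 4.1 The Constants

Let $c\le1$, $P=[-c,c]$, $X_t=[\,c\;\;{-c}\,]$ and

$$\phi_t(x)=\frac G4\Big(\frac xc-\sigma_t\Big)^2,\qquad\sigma_t\in\{-1,1\}.$$

Then $|\phi_t'|\le g_\infty$ and $\phi_t''\ge(\phi_t')^2/(2G)$, so we may take $\alpha=1/(2G)$. This gives $\beta=1/(8G)$ and $\epsilon=128G^2/c^2$. At $T=2a=64g_\infty/c^2$, the printed theorem asserts

$$R_T\le20G\log(2e)<34G.\tag{9}$$

Write $\xi_t=w_{t,1}-w_{t,2}$. Then $\nabla_t=\frac G2(\xi_t-\sigma_t)(1,-1)^\top$, and $A_t$ multiplies this vector by a number in $[\epsilon,\epsilon+2G^2t]$. The Newton step is therefore

$$\xi_{t+1}=\xi_t+\kappa_t(\sigma_t-\xi_t),\qquad\frac8{64/c^2+t}\le\kappa_t\le\frac{c^2}8.$$

It stays in the simplex, so the choice of projection plays no role.

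**Small $c$:** Take $c=1/12$, $g_\infty=1$ and $\sigma_t=1$, so that $T=9216$. The first vertex has zero loss. In each of the first $576$ rounds $\xi_t\le\frac12$, and the algorithm pays at least $G/16$. Thus $R_T\ge36G$, contradicting (9).

**Large $g_\infty$:** Take $c=1$, an integer $g_\infty$, and $\sigma_t=(-1)^{t+1}$. For odd $t$, the regret in rounds $t$ and $t+1$ against the uniform mixture is

$$\frac G4\big(\xi_t^2+\xi_{t+1}^2+2\kappa_t(1-\xi_t)\big)\ge\frac G4(2\kappa_t-\kappa_t^2)\ge\frac{2G}{64+t}.$$

Summing over odd $t<64g_\infty$ shows that $R_T/G\to\infty$ as $g_\infty\to\infty$, again contradicting (9).

### 4.2 The Projection

Suppose that line 3 of Algorithm 2 uses $A_t^{-1}$, as printed in [3]. Take $P=\Delta_2$, $X_t=I$ and $\phi_t(x)=-\log(r^\top x)$, with $r=(1+\delta,1-\delta)^\top$ and $0<\delta\le\frac13$. We may use $c=\alpha=1$ and $g_\infty=2$, so that $\beta=1/16$ and $\epsilon=512$.

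Here $A_t=\epsilon I+\tau_trr^\top$ with $\tau_t\ge t/2$, and $\tilde w_{t+1}=w_t+s_tr$ with $0<s_t\le48/t$. Let $\mathbf 1=(1,1)^\top$. The printed projection onto the line $\mathbf 1^\top w=1$ moves along $A_t\mathbf 1=\epsilon\mathbf 1+2\tau_tr$. It gives

$$w_{t+1}=w_t+\frac{\epsilon s_t\delta}{\epsilon+2\tau_t}(1,-1)^\top$$

as long as this point lies in $\Delta_2$. The coefficient is at most $48\epsilon\delta/t^2$. For a sufficiently small fixed $\delta$, we therefore have $w_{t,1}\le\frac34$ for all $t$. Every round then adds at least $\log\frac{1+\delta}{1+\delta/2}$ to the regret against the first vertex, so the regret grows linearly.

## 5. CONCLUSIONS

Both meta algorithms can be analyzed by following the weight that a distribution assigns to the comparator. Symmetry controls the normalization in each round, so this weight grows exponentially with the regret. For gradient updates the weight is a probability, and it can grow by a factor of at most $k$. For Newton updates it is a Gaussian density, whose peak can grow by a factor of at most $L^{k/2}$. This yields logarithmic regret without the elliptical potential lemma.
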